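# Products of Gaussian Projections of Sparse Graphs: Statistical and Low-Degree Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu proposed storing a graph with $k$ edges as a $d\times d$ matrix $PAP^T$ and composing edges by multiplying such matrices. On a product of $m$ factors, the usual edge query needs $d$ of order $k^{m/(m+1)}$. We study how far a better decoder can lower this requirement, for fixed $m\ge2$ and Gaussian $P$.

With unrestricted computation, $d=\lfloor\sqrt k\rfloor$ suffices. For graphs with $n$ vertices, $k$ edges and degree at most $k^{1/4}$, the product determines all its factors with high probability, even when rounded to $O(\log n)$ bits per entry.

For low-degree decoders the exponent $m/(m+1)$ cannot be improved. We construct $m$ random matchings on $\mathrm{poly}(k)$ vertices, together with one path query. When $d=o(k^{m/(m+1)})$, no decoder of coordinate degree up to $c\min(k,k^2/d^2)/\log k$ has asymptotically smaller mean squared error on this query than a constant guess.

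Finally, for disjoint paths with known sources and $C\sqrt{k\log n}\le d\le ck$, we give a decoder that runs in time $\exp(O(k^2\log^4 n/d^2))$.

## 1 Introduction

Projected adjacency matrices can be multiplied without being decoded, and their product approximates the projection of the composed graph. Qiu [16] found that this convenience has a price. An edge query on a graph with $k$ edges needs vertex codes of dimension about $\sqrt k$, whereas a query after an $m$-fold product needs about $k^{m/(m+1)}$. As $m$ grows, almost all of the compression is lost.

That law comes from the variance of one particular linear query. It leaves open whether multiplication destroys the information or only puts it out of that query's reach. We study this question for Gaussian codes. The decoder receives the codebook and the product of $m$ projections, but not the individual factors.

We first show that the information survives. For graphs with $k$ edges and degree at most $k^{1/4}$, the first-order dimension $\sqrt k$ is enough to recover all $m$ factors by exhaustive search.

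Our main result is a lower bound showing that Qiu's exponent is nevertheless a threshold. On a family of disjoint paths in a polynomially large vertex set, the linear query succeeds when $d\gg k^{m/(m+1)}$. When $d\ll k^{m/(m+1)}$, every polynomial in the product and the codebook of degree up to $ck^{2/(m+1)}/\log k$ fails. The bound concerns products of different graphs rather than powers of one graph.

Between the two thresholds, we decode these paths in subexponential time. The exponent of the running time agrees, up to logarithmic factors, with the degree excluded by the lower bound.

## 2 Related Work

The projection and its $m$-order scaling law are due to Qiu [15, 16]. Products of sketches are also used in approximate matrix multiplication and tensor network contraction [18, 1, 10], where one analyzes the error of a prescribed estimator.

The closest recovery result is that of Dasarathy, Shah, Bhaskar and Nowak [5]. For sparse random binary $P$, they recover an $n\times n$ matrix $A$ with at most $\Delta$ nonzeros per row and column from $PAP^T$ by linear programming, with $d=O(\sqrt{\Delta n}\log n)$. This is the case of a single factor. With several factors the observation is multilinear in the unknowns, as in sparse bilinear inverse problems [14], and its $d^2$ entries are strongly dependent. We know of no earlier recovery guarantee below $k^{m/(m+1)}$ for such products, and no earlier low-degree lower bound for them.

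Low-degree lower bounds for estimation were developed by Schramm and Wein [19], and we borrow their use of Jensen's inequality to average out the signal. Coordinate degree was proposed by Hopkins [11] and studied by Kunisky [13]. Almost orthogonal expansions and orthogonal invariants appear in other low-degree arguments [2, 3].

Our recovery proof uses the decoupling method of Costello, Tao and Vu [4]. Our algorithm searches over small subsets of the signal, an idea we take from subexponential algorithms for sparse PCA [7].

## 3 Intuition Behind the Two Thresholds

This section is heuristic. Consider $k$ disjoint paths of length two. Let $U,W,V\in\mathbb R^{d\times k}$ hold the codes of their first, middle and last vertices. The product of the two projections is
$$Y=UW^TWV^T .$$
It has $d^2$ entries, so it may identify the graphs once $d^2$ is comparable to $k$.

However, $Y$ is unchanged when all middle codes are rotated together. It therefore says almost nothing about any one of them, and speaks only of their inner products. Each inner product has correlation about $d/k$ with what is observed. A set of $t$ middle vertices thus carries about $t^2d^2/k^2$ units of evidence. Finding the set among $n$ vertices takes about $t\log n$ units. A decoder must therefore examine roughly $k^2/d^2$ codes jointly before the codebook helps.

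Below that scale, the decoder might as well not know the middle codes. The matrix $W^TW-dI$ is then true noise, and the variance of the linear query reflects an actual lack of information.

## 4 Products of Random Projections

Fix $m\ge2$. The positive constants $c,C$ depend only on $m$ and may change from line to line. Graphs are directed and loopless, have vertex set $[n]$, and are identified with their adjacency matrices. Degree means in-degree plus out-degree.

The codebook $P\in\mathbb R^{d\times n}$ has independent $N(0,1)$ entries, and its column $p_v$ is the code of $v$. After division by $\sqrt d$, these are the Gaussian counterparts of the spherical codes of [16]. For $\mathbf A=(A_1,\dots,A_m)$, put
$$\pi(A_i)=PA_iP^T,\qquad Y(\mathbf A)=\pi(A_1)\cdots\pi(A_m).$$
The **linear query** estimates $(A_1\cdots A_m)_{uv}$ by $d^{-(m+1)}p_u^TYp_v$.

### 4.1 Hidden Paths

A **path system** consists of $k$ vertex-disjoint directed paths of length $m$. Its graph $A_i$ is the matching formed by the $i$-th edges of the paths.

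The **hidden path model** is the following random path system, drawn independently of $P$.

- There are $k$ sources and $k$ sinks, all known.
- Each *slot* $(i,j)\in[m-1]\times[k]$ has its own known list of $L=k^{5m}$ *candidate* vertices. The $i$-th interior vertex of path $j$ is chosen uniformly from this list, independently across slots.
- Path $j$ starts at source $j$, and $x$ is an independent fair bit. If $x=1$, path $j$ ends at sink $j$. If $x=0$, paths 1 and 2 exchange their sinks.

Thus $n=2k+(m-1)kL$. The bit $x$ is the entry of $A_1\cdots A_m$ indexed by source 1 and sink 1.

### 4.2 Low-Degree Decoders

Let $U,V\in\mathbb R^{d\times k}$ hold the codes of the sources and sinks, and write $\mathcal O=(Y,U,V)$. A decoder has **coordinate degree at most $D$** if it has the form
$$f=\sum_{|T|\le D}\varphi_T\big(\mathcal O,(p_v)_{v\in T}\big),$$
where $T$ ranges over sets of candidates. We ask only that each $\varphi_T$ be measurable, and square integrable against Gaussian measure for each fixed $\mathcal O$.

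This class contains every polynomial of degree at most $D$ in the entries of $Y$ and $P$. It also allows arbitrary processing of $\mathcal O$, such as inverting or diagonalizing $Y$. The linear query for $x$ has coordinate degree zero.

## 5 Scaling Properties of Products

We state the results here in asymptotic form, as $k\to\infty$. The appendices contain the quantitative theorems and their proofs.

### 5.1 Statistical Scaling

**Property 1 (Statistical Scaling).** *Fix $m$ graphs, each with $k$ edges and degree at most $k^{1/4}$, and let $d=\lfloor\sqrt k\rfloor$. With probability $1-O(1/n)$, the graphs can be recovered from $P$ and the product $Y$ rounded to $O(\log n)$ bits per entry.*

This follows from Theorem A.1. The graphs may coincide, so it covers the powers $\pi(A)^m$ considered in [16]. The total of $O(k\log n)$ bits is optimal up to a constant when $n\ge2k$, since there are then $n^{\Omega(k)}$ matchings with $k$ edges.

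### 5.2 Low-Degree Scaling

**Property 2 (Low-Degree Scaling).** *Consider the hidden path model.*

1. *If $k^{m/(m+1)}\ll d\le k$, the linear query estimates $x$ with mean squared error $o(1)$.*
2. *If $d\ll k^{m/(m+1)}$, every decoder of coordinate degree at most $c\min(k,k^2/d^2)/\log k$ has mean squared error at least $\frac14-o(1)$.*

This follows from Theorem B.1. The constant guess $\frac12$ has error $\frac14$. So as $d$ falls through Qiu's threshold, the coordinate degree needed to beat that guess jumps from zero to at least $ck^{2/(m+1)}/\log k$.

## 6 Decoding Complexity

Degree $D$ is commonly used as a proxy for running time $\exp(D)$, up to logarithmic factors in the exponent. The running time suggested by Property 2 can be attained.

**Property 3 (Subexponential Decoding).** *Fix a path system whose sources are known, and let $C\sqrt{k\log n}\le d\le ck$. With probability $1-O(1/n)$, it can be recovered in time $\exp(O(k^2\log^4n/d^2))$ from $P$ and the product $Y$ rounded to $O(\log n)$ bits per entry.*

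This is Theorem C.1. Table 1 collects the three properties.

| | $0<\alpha<\frac12$ | $\frac12<\alpha<\frac m{m+1}$ | $\frac m{m+1}<\alpha<1$ |
|---|---|---|---|
| Rounded product determines the graphs | no, by counting bits | yes | yes |
| Coordinate degree needed to estimate $x$ | $\Omega(k/\log k)$ | $\Omega(k^{2-2\alpha}/\log k)$ | $0$ |
| Time sufficient to estimate $x$ | not addressed | $\exp(O(k^{2-2\alpha}\log^4k))$ | $O(d^2)$ |

**Table 1.** The hidden path model with $d=k^\alpha$. Rounding is to $O(\log n)$ bits per entry.

## 7 Discussion

For Gaussian codes and graphs of small degree, a product of projections still identifies its factors at the first-order dimension $\sqrt k$. In the hidden path model, $k^{m/(m+1)}$ is the dimension at which low-degree decoders become able to use that information.

Theorem B.1 is unconditional for its class of decoders, but it is only evidence about general algorithms. Low-degree predictions fail for some problems [21, 12]. In particular, lattice methods can exploit very high precision, so a hardness conjecture should concern the rounded product.

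We have not treated spherical codes, or lower bounds with $n=O(k)$. Powers of a single graph can also behave differently. For symmetric $A$ and odd $m$, the matrix $\pi(A)$ is the unique symmetric $m$-th root of $\pi(A)^m$, so one can return to the first-order problem efficiently. Whether the square of a single projection exhibits a gap remains open.

## Appendix A: Statistical Scaling

### A.1 Auxiliary Lemmas for Gaussian Matrices

A *Gaussian matrix* has independent $N(0,1)$ entries. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use three standard facts.

- **(G1)** [6] The singular values of an $a\times b$ Gaussian matrix with $a\le b$ lie within $\sqrt a+s$ of $\sqrt b$, except with probability $2e^{-s^2/2}$.
- **(G2)** [17] Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, let $N$ be a fixed matrix, and let $1\le s\le d$. Then $|g^TNg-\operatorname{tr}N|$ and $|g^TNg'|$ are at most $C\|N\|\sqrt{ds}$, except with probability $4e^{-s}$.
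- **(G3)** [8] The least singular value of a $d\times d$ Gaussian matrix is below $\epsilon/\sqrt d$ with probability at most $C\epsilon$.

**Lemma A.1.** *Let $a\le b$ and $0<\epsilon<1$. An $a\times b$ Gaussian matrix has at least $a/4$ singular values of size at least $\sqrt{\epsilon b}$, except with probability $(C\epsilon)^{ab/64}$.*

*Proof.* Let $H$ consist of the first $a'=\lceil a/2\rceil$ rows, and put $S=HH^T/b$. Deleting rows cannot increase singular values. So on the exceptional event, at least $a'/2$ eigenvalues of $S$ are below $\epsilon$, and hence $\det S\le\epsilon^{a'/2}e^{\operatorname{tr}S}$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most
$$\epsilon^{a'b/32}\big(\mathbb E(\det S)^{-b/8}\big)^{1/2}\big(\mathbb Ee^{\|H\|_F^2/8}\big)^{1/2}.$$
The last expectation is $(4/3)^{a'b/2}$. By Gram–Schmidt, $\det S$ is a product of $a'$ independent variables $\chi^2_\nu/b$ with $b/2\le\nu\le b$. Stirling's formula gives
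$$\mathbb E(\chi_\nu^2/b)^{-b/8}=(b/2)^{b/8}\,\frac{\Gamma(\nu/2-b/8)}{\Gamma(\nu/2)}\le C^b .$$
The probability is therefore at most $(C\epsilon)^{a'b/32}$. This proves the claim when $C\epsilon\le1$, and otherwise the claim is trivial. ∎

**Lemma A.2.** *Let $H_1,\dots,H_q$ be independent Gaussian matrices, where $q\le2m$ and $H_i$ is $N_{i-1}\times N_i$. Put $\nu=\min_{i<j}N_iN_j$. For $0<\epsilon<1$,*
$$\Pr\big(\|H_1\cdots H_q\|_F^2<(\epsilon/4)^qN_0\cdots N_q\big)\le q(C\epsilon)^{c\nu}.$$

*Proof.* Set $a_0=N_0$, $\theta_0=1$, and
$$a_i=\lceil\min(a_{i-1},N_i)/4\rceil,\qquad \theta_i^2=\epsilon\,\theta_{i-1}^2\max(a_{i-1},N_i).$$
Suppose $H_1\cdots H_{i-1}$ has $a_{i-1}$ singular values of size at least $\theta_{i-1}$. Restrict to the corresponding singular vectors and use rotation invariance. The singular values of $H_1\cdots H_i$ then dominate $\theta_{i-1}$ times those of an $a_{i-1}\times N_i$ Gaussian matrix.

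Apply Lemma A.1 to this matrix or its transpose. It gives $a_i$ singular values of size at least $\theta_i$, except with probability $(C\epsilon)^{a_{i-1}N_i/64}$. Since $a_{i-1}\ge4^{-q}\min_{j<i}N_j$, the exponent is at least $c\nu$. Finally, $a_i\theta_i^2\ge(\epsilon/4)N_i\,a_{i-1}\theta_{i-1}^2$, and the squared Frobenius norm of the full product is at least $a_q\theta_q^2$. ∎

The next lemma is the decoupling argument of [4].

**Lemma A.3.** *Let $F$ be a matrix-valued function of independent variables $\xi_0,\dots,\xi_q$. For $i\ge1$, let $\partial_iF$ be $F$ minus its value with $\xi_i$ replaced by an independent copy $\xi_i'$. Then*
$$\Pr(\|F\|_F<\theta)^{2^q}\le\Pr(\|\partial_1\cdots\partial_qF\|_F<2^q\theta).$$

*Proof.* Suppose an event has probability $p$. By Jensen's inequality, it holds both before and after resampling one variable with probability at least $p^2$. Apply this for $i=1,\dots,q$. With probability at least the left side, all $2^q$ versions of $F$ have norm below $\theta$. The triangle inequality finishes the proof. ∎

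### A.2 Property 1: Statistical Scaling

Let $\mathcal G$ be the set of $m$-tuples of graphs on $[n]$, each with exactly $k$ edges and degree at most $\Delta$. Write $\ell(\mathbf A,\mathbf A')=\sum_i\|A_i-A_i'\|_F^2$ for the number of edges in which two tuples differ.

**Theorem A.1.** *Let $C\le d\le k/\Delta^2$ and fix $\mathbf A\in\mathcal G$. With probability at least $1-1/n$, every $\mathbf A'\in\mathcal G$ satisfies*
$$\|Y(\mathbf A)-Y(\mathbf A')\|_F^2\ \ge\ c\,\Delta^{-2m}\,n^{-Ck/d^2}\,\ell(\mathbf A,\mathbf A')\,k^{m-1}d^{m+1}.\tag{1}$$

*Proof.* Fix $\mathbf A'$ at distance $\ell$, so that $1\le\ell\le2mk$. Since all the graphs have $k$ edges, some index $i$ has $|A_i\setminus A_i'|\ge\ell/(2m)$.

*Step 1: an induced matching.* Form the undirected union of all $2m$ graphs, and put $K=4m\Delta^2$. Choose edges one at a time. After each choice, discard every edge that meets a neighbor of one of the chosen endpoints. Each choice discards at most $K$ edges of any one graph.

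First choose a set $M_i$ of $r_i=\lceil\ell/(8m^2K)\rceil$ edges from $A_i\setminus A_i'$. This is possible because $(r_i-1)K<\ell/(2m)$. Then, for each $j\ne i$, choose a set $M_j$ of $r_j=\lceil k/(4mK)\rceil$ edges from $A_j$. This is possible because at most $k/4+mK<k$ edges of any graph are ever discarded. The chosen edges form an induced matching in the union.

*Step 2: isolating a Gaussian product.* Take disjoint sets $I_0,\dots,I_m\subset[d]$ of size $h=\lfloor d/(m+1)\rfloor$. Define $2m$ disjoint blocks of $P$ by
$$\xi_{2j-1}=P[I_{j-1},\operatorname{tails}(M_j)],\qquad \xi_{2j}=P[I_j,\operatorname{heads}(M_j)],$$
with columns ordered by the edges of $M_j$. Let $\xi_0$ be the rest of $P$, and let $F$ be the $I_0\times I_m$ block of $Y(\mathbf A)-Y(\mathbf A')$. We claim that
$$\partial_1\cdots\partial_{2m}F=\prod_{j=1}^m(\xi_{2j-1}-\xi_{2j-1}')(\xi_{2j}-\xi_{2j}')^T.\tag{2}$$

The $(a_0,a_m)$ entry of $Y(\mathbf A)$ is
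$$\sum_{a_1,\dots,a_{m-1}}\ \sum_{e_1\in A_1,\dots,e_m\in A_m}\ \prod_{j=1}^mP_{a_{j-1},\operatorname{tail}(e_j)}\,P_{a_j,\operatorname{head}(e_j)}.$$
A monomial survives all $2m$ differences only if it has exactly one factor in each block.

Its first factor has row $a_0\in I_0$, so it lies in $\xi_1$. The head of $e_1$ must also be a vertex of the matching. Since the matching is induced, $e_1\in M_1$. The second factor therefore lies in $\xi_2$, and $a_1\in I_1$. The third factor has its row in $I_1$, and $\xi_2$ is already used, so it lies in $\xi_3$. Continuing in this way gives $e_j\in M_j$ and $a_j\in I_j$ for all $j$.

These monomials contribute the right side of (2). The same reasoning applies to $Y(\mathbf A')$, where nothing survives because $M_i\cap A_i'=\emptyset$. This proves (2).

*Step 3: a union bound.* The right side of (2) is $2^m$ times a product of independent Gaussian matrices with dimensions $h,r_1,h,\dots,r_m,h$. Since $d\le k/\Delta^2$, we have $r_j\ge ck/\Delta^2\ge cd$ for $j\ne i$, and $r_i\ge c\ell/\Delta^2\ge c\ell d/k$. So Lemma A.2 applies with $\nu\ge c\ell d^2/k$. Together with Lemma A.3, it gives, whenever $C\epsilon\le 1$,
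$$\Pr\big(\|F\|_F^2<c\,\epsilon^{2m}\Delta^{-2m}\ell k^{m-1}d^{m+1}\big)\le\big(2m(C\epsilon)^{c\ell d^2/k}\big)^{4^{-m}}.$$
Take $\epsilon=C^{-1}n^{-C'k/d^2}$, with $C'$ large enough that the right side is at most $n^{-5\ell}$. Note that $n\ge k/\Delta\ge d\ge C$. So at most $(mn^2)^\ell\le n^{3\ell}$ tuples lie at distance $\ell$. Summing over $\ell\ge1$ proves the theorem. ∎

For $d=\lfloor\sqrt k\rfloor$ and $\Delta\le k^{1/4}$, the right side of (1) is at least $n^{-C}$ whenever $\mathbf A'\ne\mathbf A$. The entries of $Y$ are at most $n^C$ in magnitude with probability $1-O(1/n)$. So $O(\log n)$ bits per entry suffice for a nearest-neighbor search over $\mathcal G$ to return $\mathbf A$. This proves Property 1.

## Appendix B: Low-Degree Scaling

**Theorem B.1.** *In the hidden path model with $d\le k$, the linear query $Q$ satisfies $\mathbb E(Q-x)^2\le Ck^m/d^{m+1}$. Every decoder $f$ of coordinate degree at most $D\le c\min(k,k^2/d^2)/\log k$ satisfies*
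$$\mathbb E(f-x)^2\ \ge\ \frac14-C\sqrt{\frac{d^{m+1}}{k^m}}-\frac Ck.\tag{3}$$

Let $\tau$ be the $k\times k$ permutation matrix that exchanges coordinates 1 and 2. Let column $j$ of $W_i$ be the code of the vertex at position $i$ on path $j$, so that $W_0=U$ and $W_m=V\tau^{1-x}$. The matrices $W_0,\dots,W_m$ are independent Gaussian matrices, and they are independent of $x$. With $G_i=W_i^TW_i$,
$$Y=(W_0W_1^T)\cdots(W_{m-1}W_m^T)=UG_1\cdots G_{m-1}\tau^{1-x}V^T.$$
In proving (3) we may assume that $k$ is large and that $d\le k^{m/(m+1)}$, since otherwise (3) is trivial.

### B.1 The Product and the Endpoint Codes Hide the Answer

**Lemma B.1.** *The total variation distance $\delta$ between the laws of $\mathcal O$ given $x=0$ and given $x=1$ is at most $C\sqrt{d^{m+1}/k^m}$.*

*Proof.* We carry $\tau$ through the product, bringing it closer to the identity at each layer. For an orthogonal matrix $O$, put
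$$Y_i(O)=UG_1\cdots G_i\,O\,G_{i+1}\cdots G_{m-1}V^T.$$
Suppose $1\le i\le m-1$ and $O$ is a function of $W_0,\dots,W_{i-1}$. Substituting $W_iO$ for $W_i$ shows that
$$(Y_{i-1}(O),U,V)\overset{\mathrm{law}}=(Y_i(O),U,V).\tag{4}$$
In particular, when $x=0$ we may replace $Y=Y_{m-1}(\tau)$ by $Y_0(O_0)$, where $O_0=\tau$.

Suppose $O_i$ is a function of $W_0,\dots,W_{i-1}$. Let $\Pi$ be the projection onto the row space of $W_i$. Write $O_i$ in blocks $O^{11},O^{12},O^{21},O^{22}$ with respect to this space and its complement. Let $R=I\oplus R'$, where $R'$ is an orthogonal polar factor of $O^{22}$. If $\sigma_l\in[0,1]$ are the singular values of $O^{22}$, then
$$\|O^{22}-R'\|_F^2=\sum_l(1-\sigma_l)^2\le\sum_l(1-\sigma_l^2)=\|O^{12}\|_F^2=\|O^{21}\|_F^2.$$
Hence $\|O_i-R\|_F^2\le3\|\Pi(O_i-I)\|_F^2$.

Put $O_{i+1}=R^TO_i$, which is a function of $W_0,\dots,W_i$. The projection $\Pi$ is independent of $O_i$, and $\mathbb E\Pi=(d/k)I$. Therefore
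$$\mathbb E\|O_{i+1}-I\|_F^2\le\frac{3d}k\,\mathbb E\|O_i-I\|_F^2.$$
Since $W_iR^T=W_i$, we have $Y_i(O_i)=Y_i(O_{i+1})$. By (4), this may be replaced by $Y_{i+1}(O_{i+1})$.

After $m-2$ steps, it remains to compare $Y_{m-2}(O)$ with $Y_{m-2}(I)$. Here $O=O_{m-2}$ is independent of $W_{m-2},W_{m-1},V$, and
$$\mathbb E\|O-I\|_F^2\le4(3d/k)^{m-2}.$$

Condition on $W_0,\dots,W_{m-2}$ and $V$. The two matrices being compared are then the same function of
$$\begin{pmatrix}W_{m-2}O\\V\end{pmatrix}W_{m-1}^T\qquad\text{and}\qquad\begin{pmatrix}W_{m-2}\\V\end{pmatrix}W_{m-1}^T,$$
respectively. Each of these has $d$ independent centered Gaussian columns. Call their covariances $\Sigma'$ and $\Sigma$. They differ only in the off-diagonal blocks, by $W_{m-2}(O-I)V^T$ and its transpose.

Put $E=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$. If $\|E\|_F\le\frac12$, the relative entropy between the two samples is
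$$\tfrac d2\big(\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac d2\|E\|_F^2.$$
By Pinsker's inequality, their total variation distance is at most $2\sqrt d\,\|E\|_F$. The same bound is trivially true when $\|E\|_F>\frac12$.

By (G1), $\Sigma\succeq(k/4)I$ except with probability $2e^{-ck}$. Also $\mathbb E\|W_{m-2}(O-I)V^T\|_F^2=d^2\,\mathbb E\|O-I\|_F^2$. Thus
$$\delta\le2e^{-ck}+C\frac{d^{3/2}}k\Big(\frac dk\Big)^{(m-2)/2}\le C\sqrt{d^{m+1}/k^m}.\qquad∎$$

### B.2 The Product Says Little About Any Few Interior Codes

We write $N_J$ for the submatrix of $N$ with columns in $J$.

**Lemma B.2.** *Let $W$ be a $d\times k$ Gaussian matrix, and let $B$ be a fixed $2d\times k$ matrix with orthonormal rows. Let $|J|=t$ and suppose $\rho=\|B_J\|<1$. Then the law of $(W_J,\,BW^TWB^T)$ has a density with respect to the product of its marginals. The squared $L^2$ norm of this density is at most*
$$(1-\rho^4)^{-q},\qquad q=\binom{\min(t,2d)+1}2.$$

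*Proof.* Put $Z=WB^T$. The matrices $W_J$ and $Z$ are Gaussian, and their cross-covariance has norm $\rho<1$. Their joint law is therefore nondegenerate, so the density exists.

The density is the kernel of the operator $\mathcal Tg=\mathbb E[g(Z)\mid W_J]$, restricted to functions of $Z^TZ$. Its $L^2$ norm is thus the Hilbert–Schmidt norm of this restriction.

Functions of $Z^TZ$ are invariant under left multiplication of $Z$ by orthogonal $d\times d$ matrices. Multiplying $W_J$ and $Z$ by the same such matrix preserves their joint law. So $\mathcal T$ maps invariant functions to invariant functions. By Mehler's formula, $\mathcal T$ also maps the Hermite space of degree $j$ into the Hermite space of degree $j$, with norm at most $\rho^j$. The group action preserves each Hermite space, so we may count invariants degree by degree.

An invariant element of a Hermite space is determined by its leading homogeneous part, which is also invariant. By the first fundamental theorem for the orthogonal group [20], every invariant polynomial is a polynomial in the inner products of the columns. One of $W_J$ and $Z$ has only $q$ such inner products. So on invariants, $\mathcal T$ has rank zero in odd degrees and rank at most $\binom{q+j-1}j$ in degree $2j$. Its squared Hilbert–Schmidt norm is at most
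$$\sum_{j\ge0}\binom{q+j-1}j\rho^{4j}=(1-\rho^4)^{-q}.\qquad∎$$

Let $w=(W_1,\dots,W_{m-1})$, regarded as one code per slot. Let $w_S$ be its restriction to a set $S$ of slots, and put $\kappa=k^{5m-5}$.

**Lemma B.3.** *For $|S|\le D$, the conditional law of $w_S$ given $(x,\mathcal O)$ has a density $r_S$ with respect to standard Gaussian measure. The event*
$$\mathcal E=\big\{r_S(w_S)\le\kappa^{|S|}\text{ for all }|S|\le D\big\}$$
*has probability at least $1-C/k$.*

*Proof.* Fix a layer $i\in[m-1]$. Let $\mathcal H_i$ consist of $x$ and all $W_l$ with $l\ne i$. Stack $W_{i-1}$ and $W_{i+1}$ into a $2d\times k$ matrix $K$, and put $B=(KK^T)^{-1/2}K$. Given $\mathcal H_i$, the observation $\mathcal O$ depends on $W_i$ only through $BW_i^TW_iB^T$. Since $2d+D\le k$, almost surely $\|B_J\|<1$ for all $|J|\le D$.

By (G1), the least singular value of $K$ is at least $\sqrt k/2$, except with probability $2e^{-ck}$. For $|J|=t$, it also gives $\|K_J\|\le\sqrt{2d}+\sqrt t+2\sqrt{t\log k}$, except with probability $2k^{-2t}$. By a union bound, there is an $\mathcal H_i$-measurable event $\mathcal B_i$ of probability at least $1-C/k$ on which
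$$\|B_J\|^2\le C(d+t\log k)/k\qquad\text{whenever }1\le t=|J|\le D.$$
Note that $\min(t,2d)(d+t\log k)\le3td\log k$. Take the constant in the bound on $D$ sufficiently small. Then on $\mathcal B_i$ we have $\rho^4\le\frac12$, and the bound of Lemma B.2 satisfies
$$(1-\rho^4)^{-q}\le e^{2q\rho^4}\le\exp\big(Ct^2d^2\log^2k/k^2\big)\le k^t.\tag{5}$$

Now fix $S$ with $1\le s=|S|\le D$. Let $S_i$ be its part in layer $i$, and $S_{<i}$ its part in earlier layers. Let $r_{S,i}$ be the density of $w_{S_i}$ given $(x,\mathcal O,w_{S_{<i}})$. It exists by Lemma B.2, applied conditionally on $\mathcal H_i$. The chain rule gives $r_S=\prod_ir_{S,i}$.

Consider the event $\{r_{S,i}>k^{5s}\}$. Suppose the argument $w_{S_i}$ is replaced by an independent copy, while $\mathcal O$ is left unchanged. The event then has probability at most $k^{-5s}$, by Markov's inequality. To return to the true law, apply Cauchy–Schwarz conditionally on $\mathcal H_i$, use (5), and average over $\mathcal H_i$:
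$$\Pr\big(\{r_{S,i}>k^{5s}\}\cap\mathcal B_i\big)\le(k^s\cdot k^{-5s})^{1/2}=k^{-2s}.$$
There are at most $(mk)^s$ sets $S$ of size $s$. A union bound over $S$ and $i$ completes the proof. ∎

### B.3 Property 2: Proof of Theorem B.1

*The lower bound.* Let $\Lambda$ be the set of chosen candidates, and $\Lambda_S$ those chosen in the slots $S$. We generate the candidate codes by drawing a fresh Gaussian codebook $z$ and overwriting its columns in $\Lambda$ with $w$. The pair $(\Lambda,z)$ is independent of $(x,\mathcal O,w)$. Below, $\|\cdot\|_2$ is the $L^2$ norm over $(\Lambda,z)$.

Fix $\mathcal O$. For $b\in\{0,1\}$, put
$$\alpha_b=\Pr(x=b\mid\mathcal O),\qquad\gamma_b=\Pr(\mathcal E\mid\mathcal O,x=b).$$
We will prove that
$$\mathbb E[(f-x)^2\mid\mathcal O]\ge\Big(\frac12-\frac Ck\Big)\Big(\min(\alpha_0,\alpha_1)-2\Pr(\mathcal E^c\mid\mathcal O)\Big).\tag{6}$$
If some $\alpha_b=0$ or some $\gamma_b<\frac12$, the right side is nonpositive. So assume otherwise.

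Let $\mu_b$ be the law of $w$ given $\mathcal O$, $x=b$ and $\mathcal E$. By the definition of $\mathcal E$, its marginal on any $S$ with $|S|\le D$ has density at most $2\kappa^{|S|}$ with respect to Gaussian measure.

Take the Efron–Stein decomposition [9] of each summand of $f$ with respect to independent Gaussian codes. This gives $f=\sum_{|T|\le D}f_T$, where $f_T$ depends only on the codes in $T$, and the $f_T(z)$ are orthogonal. Each identity used involves at most $D$ codes. Their law is absolutely continuous, so the expansion also holds almost surely in our model. Put
$$N^2=\sum_T\|f_T(z)\|_2^2,\qquad f^S=\sum_{T:\ T\cap\Lambda=\Lambda_S}f_T.$$
Then $f=\sum_{|S|\le D}f^S$, and $f^S$ depends on $w$ only through $w_S$.

A fixed $T$ meets $\Lambda$ with probability at most $D/L\le\frac12$. Hence $\|f^\emptyset\|_2^2\ge N^2/2$.

A fixed $T$ contains $\Lambda_S$ with probability at most $(D/L)^{|S|}$. For $S\ne\emptyset$, Jensen's inequality, the density bound and orthogonality therefore give
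$$\Big\|\int f^S\,d\mu_b\Big\|_2^2\le2\kappa^{|S|}(D/L)^{|S|}N^2\le4k^{-4|S|}\|f^\emptyset\|_2^2.$$
Let $g_b=\int f\,d\mu_b$, a function of $(\Lambda,z)$. Summing over nonempty $S$ yields
$$\|g_b-f^\emptyset\|_2\le\eta\|f^\emptyset\|_2,\qquad\eta=2\big((1+k^{-2})^{mk}-1\big)\le C/k.$$
Since $f^\emptyset$ does not depend on $b$, it follows that $\|g_1\|_2\le\frac{1+\eta}{1-\eta}\|g_0\|_2$. Combined with $1\le\|g_1\|_2+\|g_1-1\|_2$, this gives
$$\|g_0\|_2^2+\|g_1-1\|_2^2\ge\frac12\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge\frac12-2\eta.$$

Now restrict the squared error to $\mathcal E$ and apply Jensen's inequality in $w$:
$$\mathbb E[(f-x)^2\mid\mathcal O]\ge\sum_b\alpha_b\gamma_b\|g_b-b\|_2^2\ge\Big(\frac12-2\eta\Big)\min_b\alpha_b\gamma_b.$$
Since $\alpha_b\gamma_b\ge\alpha_b-\Pr(\mathcal E^c\mid\mathcal O)$, this proves (6).

Finally, $\mathbb E\min(\alpha_0,\alpha_1)=(1-\delta)/2$. Averaging (6) over $\mathcal O$ and applying Lemmas B.1 and B.3 gives (3).

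*The linear query.* Put $\bar G_i=G_i/d$ and $e=\tau^{1-x}e_1$. Then $Q=e_1^T\bar G_0\cdots\bar G_me$, so $\mathbb E[Q\mid x]=x$. For a fixed symmetric matrix $S$,
$$\mathbb E[\bar G_iS\bar G_i]=(1+1/d)S+(\operatorname{tr}S/d)I.$$
Apply this $m+1$ times, starting from $ee^T$. Since $d\le k$, the result is $(1+1/d)^{m+1}ee^T+\zeta I$ with $0\le\zeta\le Ck^m/d^{m+1}$. Hence
$$\mathbb E(Q-x)^2\le C/d+\zeta\le Ck^m/d^{m+1}.\qquad∎$$

## Appendix C: Subexponential Decoding

**Theorem C.1.** *Let $C\sqrt{k\log n}\le d\le ck$. There is an algorithm with the following property for every fixed path system. Given $P$, the sources, and $Y$ with entrywise error at most $n^{-C}$, it returns the path system with probability at least $1-C/n$. It uses at most $\exp(Ck^2\log^4n/d^2)$ arithmetic operations.*

### C.1 Recovering One Layer

Put $\lambda=\log n$. The hypotheses imply $d\ge C\lambda$.

Suppose the initial layers are known and $s$ factors remain, where $1\le s\le m$. Renumber the remaining factors as $X_1,\dots,X_s$, and put $Z=X_1\cdots X_s$. Write $X_1=\sum_ju_jw_j^T$, where the codes $u_j$ are known and the codes $w_j$ are sought. For a path $j$ and a code $b\ne u_j$, define
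$$\xi_l(j,b)=(u_j^TZZ^Tu_l)(w_l^Tb),$$
except that $\xi_l(j,b)=0$ if $l=j$ or $w_l=b$. Put $\beta=9\sqrt{kd}$ and $\sigma=\beta^{2s}d^2/k$.

**Lemma C.1.** *Let $t=\lceil Ck^2\lambda^3/d^2\rceil$. With probability at least $1-C/n$, there is a sequence $l_1,\dots,l_t\in[k]$ with the following property. For every $j$, the score $\frac1t\sum_a\xi_{l_a}(j,b)$ at $b=w_j$ exceeds the score at every other code $b\ne u_j$ by at least $c\sigma$.*

*Proof.* For a set $J$ of at most two paths, let $X_i^J$ be $X_i$ with those paths removed, and put $Z^J=X_1^J\cdots X_s^J$. With probability at least $1-C/n$, the following hold for every $J$.

1. $\|X_i^J\|\le\beta$ for all $i$.
2. $\|Z^J\|_F^2\ge c\beta^{2s}d$.
3. Let $N$ be a product of $r\le2s+1$ of the matrices $X_i^J$ and their transposes, allowing $r=0$. Let $a,a'$ be codes that occur in none of the $X_i^J$. Then $|a^TNa'-\mathbf 1_{a=a'}\operatorname{tr}N|\le C\beta^r\sqrt{d\lambda}$.

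For the first, $X_i^J$ has the law of $(WW^T)^{1/2}H$, where $W$ and $H$ are independent Gaussian matrices of sizes $d\times(k-|J|)$ and $d\times d$. So (G1) applies. The second is Lemma A.2 with a small constant $\epsilon$. The third follows from (G2) and the first. There are at most $Cn^4$ events in all.

Write each factor of $ZZ^T$ as $X_i^J$, or its transpose, plus the rank-one terms of the paths in $J$. Expanding a bilinear expression in this way gives a bounded number of terms. A term with $r$ rank-one factors is a product of $r+1$ forms $a^TNa'$. Apart from its power of $\beta$, each form is at most $Cd$ in magnitude, and at most $C\sqrt{d\lambda}$ if $a\ne a'$.

*The size of one summand.* Expand $u_j^TZZ^Tu_l$ with $J=\{j,l\}$. Every rank-one factor joins two codes on the same path. So every term contains a form with $a\ne a'$. Since $d\le\beta$ and $|w_l^Tb|\le C\sqrt{d\lambda}$, we obtain
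$$|\xi_l(j,b)|\le C\beta^{2s}d\lambda=C\sigma k\lambda/d.\tag{7}$$

*The average of the summands.* Let $J$ consist of $j$ and the path containing $b$, if there is one. Then
$$\sum_{l\notin J}\xi_l(j,b)=u_j^TZZ^TX_1^Jb.$$
We expand the right side and measure its terms in units of $k\sigma=\beta^{2s}d^2$.

- The term with $r=0$ is at most $C\sqrt{k\lambda}/d$ units, because $b\ne u_j$.
- Each term with $r\ge2$ is at most $C\sqrt{d/k}$ units.
- A term with $r=1$ is at most $C\sqrt{\lambda/d}$ units, unless both of its forms have $a=a'$.

In the exceptional case, the rank-one factor is $u_jb^T$. The only rank-one factor with left vector $u_j$ is $u_jw_j^T$, in the first factor $X_1$. So this case occurs exactly when $b=w_j$, and the term is then
$$\|u_j\|^2\;w_j^TX_2^J\cdots X_s^J(Z^J)^TX_1^Jw_j=d\|Z^J\|_F^2+O\big(\beta^{2s}d\sqrt{d\lambda}\big).$$
By the second estimate above, the main part is at least $c$ units. The omitted summand with $l\in J\setminus\{j\}$ is at most $C\lambda/d$ units, by (7).

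Choose the constants in the hypothesis on $d$ so that all the errors are small compared with this main part. Then $\frac1k\sum_l\xi_l(j,b)$ is larger at $b=w_j$ than at any other $b\ne u_j$, by at least $c\sigma$.

*Sampling.* Draw $l_1,\dots,l_t$ independently and uniformly from $[k]$. By (7) and Hoeffding's inequality, each sample average is within $c\sigma/4$ of its mean, except with probability $2\exp(-c'td^2/(k\lambda)^2)\le n^{-3}$. There are at most $n^2$ pairs $(j,b)$, so a suitable sequence exists. ∎

### C.2 Property 3: Proof of Theorem C.1

Start with $Z=Y$ and the source codes. Try every sequence $l_1,\dots,l_t$ and every assignment of codes to $w_{l_1},\dots,w_{l_t}$. For each guess and each path $j$, choose the code of highest score. Form the resulting matrix $X_1$, replace $Z$ by $X_1^{-1}Z$, and continue to the next layer. Abandon a branch if $X_1$ is singular.

After $m$ layers, keep the branches that describe path systems. Return the one whose product is closest to the input in Frobenius norm. There are at most $n^{2mt}$ branches, each of polynomial cost, which gives the stated running time.

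With exact input, Lemma C.1 shows that some branch is correct at every layer. By (G1), (G3) and the representation $(WW^T)^{1/2}H$, every true factor satisfies $\|X_i^{-1}\|\le2n$, except with probability $C/n$. All other matrices on the correct branch have norm at most $n^C$, with the same probability. The score margins are at least a positive constant. So an input error of $n^{-C}$, with $C$ large enough, changes none of the choices on that branch.

Finally, apply Theorem A.1 with $\Delta=1$. The product of every other path system lies at distance at least $c$ from the true product. The algorithm therefore returns the correct one. ∎
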